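\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\newcommand{\hK}{\widehat{K}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\cut}{{\upharpoonright}}

\title{Conditional belief, degrees of belief, and safe belief remain distinct with one atom, two agents, and fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andersen, Bolander, van Ditmarsch and Jensen compared the expressive power of the logics of conditional belief, degrees of belief, and safe belief on plausibility models with finite information cells. Their separations use infinitely many atoms, and they expected the three logics to coincide once common knowledge and common belief are added. We prove that the separations hold for every non-empty finite set of atoms and at least two agents, already on finite models, and against all formulas of the corresponding modal $\mu$-calculi. This refutes the expectation, and the conditions on atoms and agents cannot be weakened. Under the same conditions we determine what the logics have in common. In the presence of common knowledge, common belief and their analogues, a property is expressible both by conditional belief and by degrees of belief if and only if it is a Boolean combination of formulas about knowledge and plain belief and of characteristic formulas of finite models. For the $\mu$-calculi the same description holds over finite models. In the basic languages the characteristic formulas drop out. We also show that it is decidable whether degrees can be eliminated, in favour of conditional and safe belief, from a formula with common knowledge and belief.
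\end{abstract}

\section{Introduction}

A plausibility order on the worlds that an agent considers possible supports several notions of belief. Three well-known ones are conditional belief, degrees of belief and safe belief \cite{grove,spohn,stalnaker,BS}. Andersen, Bolander, van Ditmarsch and Jensen \cite{ABDJ} gave one notion of bisimulation that matches modal equivalence in all three logics $L^C$, $L^D$ and $L^S$, on models with finite information cells. They evaluate degrees and safe belief after \emph{normalising} the model: within a cell, each world is moved to the position of the most plausible world bisimilar to it. Their main expressivity result \cite[Theorem 4]{ABDJ} is
\[
L^C<L^S,\qquad L^C\bowtie L^D,\qquad L^D\bowtie L^S,
\]
where $<$ means strictly less expressive and $\bowtie$ means incomparable.

A small example shows what the proof depends on. Take a cell of three worlds $x,y,z$, in decreasing order of plausibility, with $p$ true at $y$ only. If $x$ and $z$ are bisimilar, normalisation moves $z$ next to $x$, and at $z$ the agent safely believes $\neg p$. If some atom $q$ tells $x$ and $z$ apart, then $z$ stays behind $y$ and the safe belief is lost. A formula about conditional belief that does not mention $q$ cannot see the difference. Each separation in \cite{ABDJ} uses atoms that are fresh for the competing formula in some such way. With finitely many atoms there need not be any.

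The question becomes sharper with common knowledge. Over a finite vocabulary, a single formula can then constrain higher-order information of every depth, and each of the three logics can describe any finite model up to bisimilarity. A footnote in \cite[Section 5.4]{ABDJ}, crediting Tim French, records the expectation that with common knowledge and common belief the three logics become equally expressive.

We show that they do not, and we determine how far they overlap. Assume that there are at least two agents and that the set of atoms is finite and non-empty. Our main result, Theorem~\ref{thm:main} with Corollary~\ref{cor:main}, says the following.
\begin{itemize}
\item The separations persist. Each has a witness in the basic language, with one atom, that differs from every formula of the competing $\mu$-calculus on infinitely many non-bisimilar finite models. Every additional degree of belief adds expressive power in the same strong sense.
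\item On finite models, and up to finitely many exceptions modulo bisimilarity, whatever is expressible in two of the logics is expressible with the modalities they share. In the basic languages, and with common knowledge and belief, this extends to infinite models with finite cells. In the basic languages there are no exceptions.
\end{itemize}
Thus the characteristic formulas of finite models account for all the unexpected overlap between conditional belief and degrees of belief. With no atoms, or with finitely many atoms and one agent, the three logics coincide (Proposition~\ref{prop:other}).

The main tool is a transfer theorem. It says that two fixed point formulas agree on almost all finite models with normalisation if and only if they do so without it. The difficulty is to make all worlds of a model non-bisimilar without spare atoms and without changing the truth value of a given formula. We join covers of two unrelated models at a single world. This world turns out to be definable, and the covers are built so that every other world can be defined from it.

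\paragraph*{Overview of content}
Section~\ref{sec:models} recalls the models and their bisimulation. Section~\ref{sec:lang} introduces the languages and the two semantics. Section~\ref{sec:transfer} proves the transfer theorem and a finite model property. Section~\ref{sec:expr} derives the expressivity results, and Section~\ref{sec:comp} relates them to earlier work.

\section{Plausibility models and bisimulation}\label{sec:models}

Let $A$ be a finite set of agents and $P$ a set of atoms. \emph{Except in Proposition~\ref{prop:other}, $P$ is finite and non-empty and $|A|\geq2$.} We fix $p\in P$ and distinct agents $a,b$. The letters $c,c'$ range over all agents.

\begin{definition}[Plausibility model]
A \emph{model} is a triple $M=(W,\geq,V)$ with $W\neq\emptyset$ and $V:W\to2^P$. For each agent $c$, the set $W$ is partitioned into finite \emph{$c$-cells}, and $\geq_c$ is a union of total preorders, one on each $c$-cell.
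\end{definition}

These are the models of \cite{ABDJ}; the domain may be infinite. We read $x\geq_c y$ as saying that $y$ is at least as plausible as $x$. The $c$-cell of $x$ is $[x]_c$, and $\Min_cX$ is the set of most plausible members of a subset $X$ of a $c$-cell. The equiplausibility classes of a cell are its \emph{layers}, numbered from $0$, the most plausible first. We write $\hK_cX$ for the union of the $c$-cells that meet $X$, and $K_cX$ for the union of those included in $X$. \emph{Distance} and \emph{connectedness} refer to the graph in which two worlds are adjacent when they share a cell.

\begin{definition}[Bisimulation \cite{ABDJ}]
Let $R$ be a relation on $W$ with equivalence closure $R^=$. Put $x\geq^R_cy$ if $x$ and $y$ lie in the same $c$-cell $\alpha$ and the members of $\Min_c([y]_{R^=}\cap\alpha)$ are at least as plausible as those of $\Min_c([x]_{R^=}\cap\alpha)$. A non-empty $R$ is an \emph{autobisimulation} if related worlds have the same valuation and $R$ satisfies the usual forth and back conditions for each $\geq_c^R$ and its converse. Two pointed models are \emph{bisimilar} if an autobisimulation on their disjoint union relates their points.
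\end{definition}

Every model has a largest autobisimulation $R$, which is an equivalence relation \cite[Proposition 1]{ABDJ}. We write $\succeq_c$ for the corresponding $\geq_c^R$, and call $M^\natural=(W,\succeq,V)$ the \emph{normalisation} of $M$. A model is \emph{normal} if $M^\natural=M$. This holds in particular if no two distinct worlds are bisimilar.

A set of worlds is \emph{closed} if it is a union of bisimilarity classes. By forth and back, the $c$-cells of bisimilar worlds meet the same classes. So the closed sets are preserved by the Boolean operations and by each $\hK_c$. Also, two connected models that share one bisimilarity class share all their classes. We call two models \emph{unrelated} if they share none.

\begin{definition}[Cover]
A \emph{cover} $f:N\to M$ is a map that preserves valuations, sends each $c$-cell onto a $c$-cell, and satisfies $x\geq_cy\Leftrightarrow f(x)\geq_cf(y)$ whenever $x$ and $y$ share a $c$-cell.
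\end{definition}

\section{Logical languages and semantics}\label{sec:lang}

\begin{definition}[Languages]
For a subsequence $X$ of $CDS$, the \emph{basic language} $L^X$ has the atoms, the Boolean connectives and the knowledge modalities $K_c$. It also has conditional belief $B_c^\psi$ if $X$ contains $C$, degrees of belief $B^n_c$ ($n\in\mathbb N$) if $X$ contains $D$, and safe belief $\Box_c$ if $X$ contains $S$.

The language $L^X_*$ adds the formulas $[\Gamma]\phi$, where $\Gamma$ is a finite non-empty set of modalities of $L^X_*$.

The language $L^X_\mu$ instead adds variables and least fixed points $\mu Z.\phi$. Every free occurrence of $Z$ in $\phi$ must lie under an even number of negations and outside the conditions $\psi$ of the modalities $B^\psi_c$.
\end{definition}

Duals are written $\hK_c$, $\hB_c^\psi$, $\hB_c^n$ and $\Diamond_c$. Formulas have no free variables, except inside inductive proofs. We write $L_*$ and $L_\mu$ when $X=CDS$. A subscript $e$ stands for no subscript, $*$ or $\mu$.

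\begin{definition}[The two semantics]
A modality $O$ assigns a set $R_O(x)$ of successors to each world $x$, and $O\phi$ holds at $x$ if $\phi$ holds throughout $R_O(x)$. In the \emph{direct} semantics, written $\Vdash$, this set is
\begin{itemize}
\item $[x]_c$ for $K_c$;
\item $\Min_c\{y\in[x]_c\mid \psi\text{ holds at }y\}$ for $B_c^\psi$;
\item the union of layers $0,\dots,n$ of $[x]_c$ for $B^n_c$;
\item $\{y\mid x\geq_cy\}$ for $\Box_c$.
\end{itemize}
The \emph{normalised} semantics, written $\models$, uses $\succeq_c$ in place of $\geq_c$ in the last two clauses. In both, $[\Gamma]\phi$ says that $\phi$ holds at every world reachable by zero or more steps along modalities in $\Gamma$, and $\mu Z.\phi$ denotes the least fixed point.
\end{definition}

The normalised semantics is that of \cite{ABDJ}. \emph{Truth, equivalence and expressivity refer to $\models$ unless we say ``directly''.} The two semantics agree on normal models. They also agree on formulas without degrees and safe belief.

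The operators $[\Gamma]$ give common knowledge and common belief for every group, and their analogues for the other modalities. Since $[\Gamma]\phi$ is equivalent to $\neg\mu Z.(\neg\phi\vee\bigvee_{O\in\Gamma}\neg O\neg Z)$, we regard $L_*^X$ as a part of $L_\mu^X$.

We use the following results. They are stated in \cite{ABDJ} for countably many atoms, and apply to finite $P$ by making the other atoms false everywhere.

\begin{fact}[{\cite[Theorems 1--3 and Corollary 3]{ABDJ}}]\label{fact}
For each of $L^C$, $L^D$ and $L^S$, two pointed models are bisimilar if and only if they satisfy the same formulas of that language. The languages $L^S$ and $L^{CS}$ are equally expressive.
\end{fact}

We also use \emph{locality}. The direct truth value at $x$ of a basic formula of modal depth $d$ depends only on the submodel of worlds within distance $d$ of $x$. Here conditions count as arguments of their modalities.

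\begin{lemma}\label{lem:map}
Let $f:N\to M$ preserve valuations. Let $\phi'$ arise from $\phi\in L_\mu$ by replacing each unconditional modality $O$ by an unconditional modality $O'$. Suppose that, in the direct semantics, $f[R_O(x)]=R_{O'}(f(x))$ for all these $O$ and all $x$. If $\phi$ contains conditional belief, suppose also that
\[
f[\Min_c(f^{-1}[X]\cap[x]_c)]=\Min_c(X\cap[f(x)]_c)\quad\text{for all }c,x,X.
\]
Then $N,x\Vdash\phi$ iff $M,f(x)\Vdash\phi'$. In particular, a cover preserves all direct truth values and sends each world to a bisimilar one.
\end{lemma}
\begin{proof}
Taking preimages under $f$ commutes with the Boolean operations and with arbitrary unions. By hypothesis it turns $O'$ into $O$ and commutes with conditional belief. The claim follows by induction on $\phi$, with a transfinite induction on the approximants for a fixed point. A cover meets the hypotheses with $O'=O$, and Fact~\ref{fact} for $L^C$ gives bisimilarity.
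\end{proof}

\begin{lemma}\label{lem:norm}
For $\phi\in L_\mu$ we have $M,w\models\phi$ iff $M^\natural,w\Vdash\phi$. Bisimilar pointed models satisfy the same formulas of $L_\mu$. The pointed models $(M,w)$ and $(M^\natural,w)$ are bisimilar.
\end{lemma}
\begin{proof}
Bisimilar worlds in one $c$-cell are $\succeq_c$-equiplausible. By forth and back, the $c$-cells of bisimilar worlds therefore contain the same classes in the same $\succeq_c$-order. So every modality, computed directly in $M^\natural$, sends closed arguments and conditions to a closed set.

For closed $X$ and a $c$-cell $\alpha$, the most plausible members of $X\cap\alpha$ under $\geq_c$ and under $\succeq_c$ represent the same classes. Hence conditional belief acts on closed sets in the same way in $M$ and $M^\natural$. By induction on formulas and approximants, each formula has the same closed extension under $\models$ in $M$ and under $\Vdash$ in $M^\natural$. This proves the first claim and, applied to a disjoint union, the second. The third follows from the first and Fact~\ref{fact} for $L^C$.
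\end{proof}

It follows that $B_c^0$ and $B_c^\top$ are interchangeable in both semantics. We call this modality \emph{plain belief}.

A \emph{characteristic formula} of $(M,w)$ is one that holds exactly in the pointed models bisimilar to $(M,w)$. The usual construction \cite{vB,DFH} adapts to our setting, as anticipated in \cite[Section 5.4]{ABDJ}.

\begin{lemma}\label{lem:char}
Every finite pointed model has a characteristic formula in $L_*^C$, which can be computed, and one in $L_*^D$.
\end{lemma}
\begin{proof}
Let $Y$ be $C$ or $D$. Let $x_1,\dots,x_m$ represent the bisimilarity classes of $M$, with $x_1=w$. By Fact~\ref{fact}, some $\delta_i\in L^Y$ defines the class of $x_i$ in $M$. Conjoining the negations of the others, we make the $\delta_i$ mutually exclusive in all models.

Let $\Delta$ consist of the atoms, the formulas $\hK_c\delta_i$, and either all $\hB_c^{\delta_i\vee\delta_j}\delta_i$ (if $Y=C$) or all $\hB_c^n\delta_i$ with $n<m$ (if $Y=D$). Let $\eta_i$ be the conjunction of those members of $\Delta$, and negations of members of $\Delta$, that hold at $x_i$. Put
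\[
\chi=\delta_1\wedge[\{K_c\mid c\in A\}]\bigvee_i(\delta_i\wedge\eta_i).
\]
This holds at $(M,w)$, and so at every bisimilar pointed model.

Conversely, let $N,v\models\chi$. We may assume that $N$ is connected. Label each world of $M^\natural$ and $N^\natural$ by the index of the $\delta_i$ that it directly satisfies. By the choice of $\Delta$, worlds with equal labels have equal valuations, and their $c$-cells contain the same labels, with the most plausible occurrences in the same order. By induction, the truth of an $L^C$-formula depends only on the label. So $(N,v)$ is bisimilar to $(M,w)$.

Bisimilarity in a finite model is decidable from its definition, and the $\delta_i$ can be found by search.
\end{proof}

\begin{definition}[Almost equivalence]
A formula $\theta$ is \emph{rare} if the finite pointed models with $M,w\models\theta$ fall into finitely many bisimilarity classes. It is \emph{directly rare} if this holds for the finite pointed models with $M,w\Vdash\theta$. Formulas $\phi$ and $\psi$ are \emph{almost equivalent}, written $\phi\approx\psi$, if $\neg(\phi\leftrightarrow\psi)$ is rare.
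\end{definition}

\section{Transfer between the two semantics}\label{sec:transfer}

\subsection{Covers in which every world can be defined}

A set of worlds is \emph{generated} from $X$ if it can be obtained from $X$ by finitely many unions, differences and operations $\hK_c$.

\begin{lemma}\label{lem:rigid}
Let $(M,w)$ be finite and $n\in\mathbb N$. There are a finite connected model $N$, a cover $f:N\to M$ and a world $r$ with $f(r)=w$ such that:
\begin{enumerate}
\item[(i)] some world of $N$ has distance greater than $n$ from $r$;
\item[(ii)] for each agent $c$, every singleton of $N$ is generated from $[r]_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first remove short cycles by a product with a group, in the manner of \cite{otto,DO}. We then stack copies of the result and mark each $a$-cell by a missing link between two copies. In both steps, valuations and the orders within cells are pulled back along the projection, so only the cells need to be specified.

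\medskip\noindent\textit{Step 1.}
Identify $E=W\times\{0,1\}$ with the standard basis of $G=(\mathbb Z/3)^E$. For $u\in E$, let $\bar u\in W$ be its first component. On $E\times G$, define
\[
\begin{aligned}
{}[(u,g)]_c&=\{(u',g)\mid \bar u'\in[\bar u]_c\}\qquad(c\neq b),\\
[(u,g)]_b&=\{(u',g')\mid \bar u'\in[\bar u]_b,\ g'+u'=g+u\}.
\end{aligned}
\]
Then $(u,g)\mapsto\bar u$ is a cover. Let $M'$, with domain $W'$, be the connected component of a world $w'$ over $w$.

Every cell has at least two worlds. An $a$-cell and a $b$-cell share at most one world, since $g$ and $g+u$ determine $u$.

Moreover, at most one $b$-cell meets both of two distinct $a$-cells. To see this, let the $a$-cells have group components $g$ and $g'$. Suppose one $b$-cell meets them in $(u_1,g)$ and $(u_2,g')$, and another in $(u_4,g)$ and $(u_3,g')$. Then $g+u_1=g'+u_2$ and $g+u_4=g'+u_3$, so $u_1+u_3=u_2+u_4$. In $G$ this forces $u_1=u_2$ or $u_1=u_4$. In the first case the $a$-cells coincide, and in the second the $b$-cells do.

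Thus $|\alpha\cap\hK_b\alpha'|\leq1$ for distinct $a$-cells $\alpha,\alpha'$ of $M'$. We obtain:
\begin{enumerate}
\item[(A)] no $b$-cell is included in an $a$-cell;
\item[(B)] $K_a\hK_b\alpha=\alpha$ for each $a$-cell $\alpha$;
\item[(C)] every singleton has the form $\alpha\cap\hK_b\alpha'$ for $a$-cells $\alpha,\alpha'$.
\end{enumerate}
For (C), given $x$, take $\alpha=[x]_a$ and $\alpha'=[y]_a$ with $y\in[x]_b\setminus\{x\}$.

\medskip\noindent\textit{Step 2.}
Let $m=|W'|$, and let $\alpha_1,\dots,\alpha_s$ be the $a$-cells of $M'$. By (A), $s\geq2$. Put $j_i=2m+4i$, and choose an even $H>n$ with $H\geq j_s+4$. The domain of $N$ is $W'\times\{0,\dots,H\}$, and $W'\times\{j\}$ is its \emph{level} $j$. The cells are as follows.
\begin{itemize}
\item For $c\neq a$, each $c$-cell $\gamma$ of $M'$ gives the $c$-cells $\gamma\times\{0\}$ and $\gamma\times\{j-1,j\}$ for even $j$ with $2\leq j\leq H$.
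\item Each $\alpha_i$ gives the $a$-cells $\alpha_i\times\{H\}$ and $\alpha_i\times\{j,j+1\}$ for even $j<H$, with one exception: $\alpha_i\times\{j_i,j_i+1\}$ is split into the two cells $\alpha_i\times\{j_i\}$ and $\alpha_i\times\{j_i+1\}$.
\end{itemize}
The projection to $M'$ is a cover. Each level is connected, and consecutive levels are linked because $s\geq2$. Put $r=(w',0)$. A step changes the level by at most one, so (i) holds. For (ii), fix $c$.

\medskip\noindent\textit{Claim.} Each $U_j=W'\times\{0,\dots,j\}$ is generated from $[r]_c$, and so is each $\alpha_i\times\{j_i+1\}$.

\medskip\noindent\textit{Proof of claim.}
Put $S_1=\hK_a[r]_c$. Let $S_{j+1}=\hK_aS_j$ for even $j$, and $S_{j+1}=\bigcup_{c'\neq a}\hK_{c'}S_j$ for odd $j$. For $j\leq2m$ we have $S_j=X_j\times\{0,\dots,j\}$ with $\emptyset\neq X_j\subseteq W'$. Since $M'$ is connected, $X_j$ grows at least once in every two steps until it equals $W'$. So $S_{2m}=U_{2m}$.

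Let $j$ be even with $2m\leq j<H$, and suppose $S_j=U_j$. If $j=j_i$, then
\[
S_{j+1}=U_{j+1}\setminus(\alpha_i\times\{j+1\}).
\]
Otherwise $S_{j+1}=U_{j+1}$. In both cases $S_{j+2}=U_{j+2}$, by (A). So $U_j$ is generated for all $j\geq2m$ other than the $j_i+1$. This includes the whole domain $U_H$.

The remaining $U_j$ are obtained by downward induction from
\[
U_j=U_{j+1}\setminus\hK_{c'}(U_H\setminus U_{j+1}),
\]
with $c'=a$ for odd $j$ and $c'=b$ for even $j$. This identity holds whenever $j+1$ is less than $H$ and is none of the $j_i$. Finally, $\alpha_i\times\{j_i+1\}=U_{j_i+1}\setminus S_{j_i+1}$. This proves the claim.

\medskip
All levels are now generated. So is
\[
\alpha_i\times\{j_i\}=(W'\times\{j_i\})\setminus\hK_a(W'\times\{j_i+1\}).
\]
The operations of $M'$ can be carried out inside any level, since the intersection of $\hK_{c'}(X\times\{j\})$ with level $j$ is $(\hK_{c'}X)\times\{j\}$.

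Suppose $\alpha_i\times\{j\}$ is generated, and let $j'$ be a neighbouring level with $\{j,j'\}\neq\{j_i,j_i+1\}$. If $\min(j,j')$ is even, applying $\hK_a$ and intersecting with level $j'$ gives $\alpha_i\times\{j'\}$. If it is odd, applying $\hK_b$ and intersecting gives $(\hK_b\alpha_i)\times\{j'\}$, from which (B) gives $\alpha_i\times\{j'\}$. Working down from $j_i$ and up from $j_i+1$, we generate every $\alpha_i\times\{j\}$. By (C), we generate every singleton.
\end{proof}

\subsection{Joining two models}

Let $(N_1,r_1)$ and $(N_2,r_2)$ be finite, with the same valuation at $r_1$ and $r_2$. Their \emph{join} is their disjoint union together with a new world $z$ that has this valuation. We add $z$ to $[r_1]_a$ in the layer of $r_1$. For each $c\neq a$, we add $z$ to $[r_2]_c$ in the layer of $r_2$. Every path between $N_1$ and $N_2$ passes through $z$.

\begin{lemma}\label{lem:kinds}
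For $\theta\in L_\mu$ there are a computable number $t(\theta)$ and a partition of the finite pointed models into at most $t(\theta)$ \emph{kinds} with the following properties. The kind determines the valuation at the point. The direct truth value of $\theta$ at $z$ in a join depends only on the kinds of the two parts.
\end{lemma}
\begin{proof}
This is the standard composition method; see \cite[Chapter 7]{libkin}. The direct truth of $\theta$ at a distinguished point is expressed by a monadic second-order sentence over the relations $\geq_c$, the atoms and one constant. Let $q$ be its quantifier rank. Take as kinds the monadic second-order theories of rank $q$ in this finite signature. Their number has a computable bound.

Winning strategies in the $q$-round Ehrenfeucht--Fra\"iss\'e games on the two parts combine to a winning strategy on the joins, with $z$ matched to $z$. Indeed, no relation holds between the two parts, and the relations between $z$ and a world of $N_i$ are determined by those between $r_i$ and that world.
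\end{proof}

\begin{proposition}\label{prop:gap}
Let $\theta\in L_\mu$ be directly true somewhere in each of $t(\theta)+1$ pairwise unrelated finite connected models. Then $\theta$ is true somewhere in arbitrarily large finite connected models in which no two distinct worlds are bisimilar. In particular, $\theta$ is not rare.
\end{proposition}
\begin{proof}
Let $M_i,w_i\Vdash\theta$ be the given models. Apply Lemma~\ref{lem:rigid} to each of them for every $n$. For each $i$, some kind occurs among the resulting pointed covers for infinitely many $n$. Two of the models, say $M_1$ and $M_2$, share such a kind.

As $M_1$ and $M_2$ are finite and unrelated, Fact~\ref{fact} gives a formula $\zeta\in L^C$ that is true throughout $M_1$ and false throughout $M_2$. Let $d$ be its modal depth. Choose covers $(N_1,r_1)$ of $(M_1,w_1)$ and $(N_2,r_2)$ of $(M_2,w_2)$ of the shared kind, both with parameter $n\geq3d+1$. They can be taken as large as we like. Let $J$ be their join, which is connected.

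The join of two copies of $(N_1,r_1)$ covers $M_1$, with $z$ sent to $w_1$. So $\theta$ is directly true at its point $z$. By Lemma~\ref{lem:kinds}, $J,z\Vdash\theta$.

\medskip\noindent\textit{Claim.} The set $\{z\}$ is closed in $J$.

\medskip\noindent\textit{Proof of claim.}
By Lemma~\ref{lem:map} and locality, at distance greater than $d$ from $z$ the formula $\zeta$ is true in the part $N_1$ and false in the part $N_2$. Let $E_1$ be the set of worlds $x$ such that $\zeta$ holds at all worlds within distance $2d+1$ of $x$. Define $E_2$ likewise from $\neg\zeta$. Both sets are closed.

The part $N_1$ has a world at distance greater than $3d+1$ from $z$, and this world lies in $E_1$. We check that $E_1\subseteq N_1$. Let $x\notin N_1$. If its distance from $z$ exceeds $d$, then $\zeta$ fails at $x$. Otherwise $x$ is within distance $2d+1$ of a world of $N_2$ at distance exactly $d+1$ from $z$, and $\zeta$ fails there. So $x\notin E_1$. Symmetrically, $\emptyset\neq E_2\subseteq N_2$.

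Let $d_i$ be the distance from $z$ to $E_i$. The worlds within distance $d_1$ of $E_1$ and within distance $d_2$ of $E_2$ form a closed set containing $z$. It contains no world of $N_1$, because a path from such a world to $E_2$ passes through $z$ and so is longer than $d_2$. Symmetrically it contains no world of $N_2$. This proves the claim.

\medskip
It follows that the cells $[r_1]_a$ of $N_1$ and $[r_2]_b$ of $N_2$ are closed in $J$, since they are $\hK_a\{z\}\setminus\{z\}$ and $\hK_b\{z\}\setminus\{z\}$. For $X\subseteq N_i$, the set $\hK_cX$ computed in $N_i$ is the set $\hK_cX$ computed in $J$ with $z$ removed. So every set generated in $N_i$ from a closed subset of $J$ is closed in $J$. By Lemma~\ref{lem:rigid}(ii), all singletons of $J$ are closed.

Thus no two distinct worlds of $J$ are bisimilar. Hence $J$ is normal and $J,z\models\theta$. Two such connected models of different sizes are unrelated, so $\theta$ is not rare.
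\end{proof}

\begin{theorem}[Transfer]\label{thm:transfer}
A formula of $L_\mu$ is rare if and only if it is directly rare.
\end{theorem}
\begin{proof}
If $M,w\models\theta$, then $\theta$ is directly true in the bisimilar pointed model $(M^\natural,w)$. So a directly rare formula is rare.

Suppose $\theta$ is not directly rare. Passing to connected components, we find finite connected direct models of $\theta$ in infinitely many classes. Each such model realises finitely many classes, and any two realise either the same classes or disjoint ones. So infinitely many of them are pairwise unrelated, and Proposition~\ref{prop:gap} applies.
\end{proof}

\subsection{Infinite models and decidability}

For $L_*$ we can remove the restriction to finite models. We first treat the direct semantics, using the closure of Fischer and Ladner \cite{FL}.

\begin{lemma}\label{lem:fmp}
If $\theta\in L_*$ is directly true in some pointed model, then it is directly true in a finite one whose size is bounded by a computable function of $\theta$.
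\end{lemma}
\begin{proof}
Truth in this proof is direct truth. Let $\theta$ hold somewhere in $M$, and let $k\geq0$ bound its degrees. Let $\Sigma$ be the least set that contains $\theta$ and the atoms, is closed under subformulas (including all conditions), and contains $O\gamma$ whenever it contains $\gamma=[\Gamma]\phi$ and $O\in\Gamma$. This set is finite. The \emph{type} of a world is the set of members of $\Sigma$ true there.

For $\gamma=[\Gamma]\phi\in\Sigma$, let $h_{\gamma,c}(x)$ be the least length of a $\Gamma$-path from $x$ to a $\neg\phi$-world whose first step uses a modality of $c$. It is $\infty$ if there is no such path. Form a set $F$ by choosing, for each type realised in $M$, one world of that type, and for each $\gamma$ and $c$ one world of that type that minimises $h_{\gamma,c}$.

For each $c$-cell $\alpha$ that meets $F$, let $\alpha^\circ\subseteq\alpha$ consist of $\alpha\cap F$, a most plausible world of each type occurring in $\alpha$, and one world from each existing layer numbered at most $k$. Let $W_c$ be the union of these sets.

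The worlds of the new model $N$ are the tuples $\mathbf x=(x_c)_{c\in A}\in\prod_cW_c$ whose coordinates all have the same type. This type is also called the type of $\mathbf x$, and it gives the valuation. Put $\mathbf x\geq_c\mathbf y$ iff $x_c\geq_cy_c$. The size of $N$ has a computable bound. Every member of $W_c$ is the $c$-coordinate of a tuple, since the other coordinates can be taken from $F$.

Let $O$ be a modality of $c$ occurring in $\Sigma$, and let $x\in\alpha^\circ$. With any world, $R_O(x)$ contains the most plausible worlds of the same type in $\alpha$. Therefore:
\begin{equation}\label{eq:types}
R_O(x)\cap\alpha^\circ\text{ and }R_O(x)\text{ realise the same types.}
\end{equation}

We show by induction that a member of $\Sigma$ holds at $\mathbf x$ iff it belongs to the type of $\mathbf x$. Once this is known for the condition of $O$, if there is one, the $O$-successors of $\mathbf x$ are exactly the tuples $\mathbf y$ with $y_c\in R_O(x_c)$. For $B^n_c$ this uses the retained layers. So (\ref{eq:types}) settles the formulas $O\phi$, and only $\gamma=[\Gamma]\phi$ remains.

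A type that contains $\gamma$ contains $\phi$ and every $O\gamma$ with $O\in\Gamma$. So $\gamma$ belongs to the types of all $\Gamma$-successors. Hence $\gamma$ holds at the tuples of such a type.

If the type of $\mathbf x$ omits $\gamma$, then it omits $\phi$ or some $O\gamma$. In the first case we are done. In the second, $h_{\gamma,c}(x_c)<\infty$ for some $c$. We show by induction on this number that $\gamma$ fails at $\mathbf x$. Take a path of that length in $M$, and let $v$ be the end of its maximal initial run of $c$-steps. Put $\alpha=[x_c]_c$.

Some $y\in\alpha^\circ$ of the same type as $v$ is reachable from $x_c$ within $\alpha^\circ$ by $c$-modalities in $\Gamma$. Indeed, $\Box_c$ is transitive, the other successor sets are constant on $\alpha$, and those of $K_c$ and $B_c^n$ are closed under $\Box_c$-steps. So the run shortens to a single step, or to a $B_c^\psi$-step followed by a $\Box_c$-step. In the first case use (\ref{eq:types}). In the second use it twice, noting that all $B_c^\psi$-successors are equiplausible. Thus every tuple with $c$-coordinate $y$ is $\Gamma$-reachable from $\mathbf x$.

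If the path ends at $v$, then $\phi$ fails at such a tuple. Otherwise it continues with a step of an agent $c'\neq c$. Then $F$ has a world $u$ of the type of $v$ with
\[
h_{\gamma,c'}(u)\leq h_{\gamma,c'}(v)<h_{\gamma,c}(x_c).
\]
Apply the induction hypothesis to the tuple with $c$-coordinate $y$ and all other coordinates $u$.
\end{proof}

\begin{corollary}\label{cor:fmp}
Formulas of $L_*$ that are equivalent on finite models are equivalent on all models. It is decidable whether a formula of $L_*$ is rare, and whether it is satisfiable.
\end{corollary}
\begin{proof}
Suppose $\theta\in L_*$ is true in no finite model. By Theorem~\ref{thm:transfer} it is directly rare. Let $\chi$ be the disjunction of the $L_*^C$ characteristic formulas of the finitely many classes concerned. It has the same meaning in both semantics. By Lemma~\ref{lem:fmp}, $\theta\wedge\neg\chi$ is directly true nowhere.

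If $M,w\models\theta$, then $M^\natural,w\Vdash\theta$, and so $\chi$ holds there. Then $(M,w)$ is bisimilar to a finite pointed model, which satisfies $\theta$ by Lemma~\ref{lem:norm}. This is a contradiction. Taking $\theta=\neg(\phi\leftrightarrow\psi)$ gives the first claim.

For the second, build a list of pairwise unrelated finite connected models, in each of which $\theta$ is directly true somewhere. At each stage let $\chi\in L_*^C$ be the disjunction of the characteristic formulas of all worlds in the list. Use Lemma~\ref{lem:fmp} to decide whether $\theta\wedge\neg\chi$ is directly satisfiable. If so, add a finite connected model of it to the list.

If the list reaches length $t(\theta)+1$, then $\theta$ is satisfiable and not rare, by Proposition~\ref{prop:gap}. If the process stops earlier, then $\theta$ is rare. In that case, by Lemma~\ref{lem:norm}, it is satisfiable iff it is true at a world in the list.
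\end{proof}

\section{Expressivity}\label{sec:expr}

As in \cite{ABDJ}, $L\leqq L'$ means that every formula of $L$ is equivalent to one of $L'$. For $X\in\{D,CD,CDS\}$ and $k\in\mathbb N\cup\{\omega\}$, let $L_e^{X,k}$ be the part of $L_e^X$ in which all degrees are at most $k$. We write $L_e^B$ for $L_e^{D,0}$, the logic of knowledge and plain belief. Up to equal expressivity, these languages form the grid
\[
\begin{array}{lllll}
L_e^{CS}\equiv L_e^{CDS,0}&L_e^{CDS,1}&L_e^{CDS,2}&\cdots&L_e^{CDS,\omega}=L_e^{CDS}\\[2pt]
L_e^{C}\equiv L_e^{CD,0}&L_e^{CD,1}&L_e^{CD,2}&\cdots&L_e^{CD,\omega}=L_e^{CD}\\[2pt]
L_e^{B}=L_e^{D,0}&L_e^{D,1}&L_e^{D,2}&\cdots&L_e^{D,\omega}=L_e^{D}.
\end{array}
\]
Since $L^S\equiv L^{CS}$ and $L^{DS}\equiv L^{CDS}$ \cite[Corollary 3]{ABDJ}, the basic grid contains all the logics compared in \cite{ABDJ}.

\subsection{Eliminating degrees of belief}

For $l\in\mathbb N$, let $\phi\cut l$ be the result of replacing each $B_c^n$ in $\phi$ by $B_c^{\min(n,l)}$. If the degrees above $l$ can be eliminated at all, then this replacement does it, up to finitely many exceptions.

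\begin{proposition}\label{prop:cut}
Let $\phi,\psi\in L_\mu$, and suppose that all degrees in $\psi$ are at most $l$. If $\phi\approx\psi$, then $\phi\approx\phi\cut l$.
\end{proposition}
\begin{proof}
Let $k$ bound the degrees in both formulas. Given $M$, define $M^+$ on $W\times\{0,\dots,k\}$ by repeating layer $l$ of every cell $k+1$ times. Precisely, the valuation of $(x,i)$ is that of $x$, and the $c$-cells are the sets $\alpha\times\{0,\dots,k\}$. If $x$ and $y$ both lie in layer $l$ of $\alpha$, put $(x,i)\geq_c(y,j)$ iff $i\geq j$. For other $x,y\in\alpha$, put $(x,i)\geq_c(y,j)$ iff $x\geq_cy$.

For $n\leq k$, the first $n+1$ layers of $\alpha\times\{0,\dots,k\}$ project onto the first $\min(n,l)+1$ layers of $\alpha$. The successor sets for knowledge, safe belief and conditional belief project onto their counterparts in $M$. By Lemma~\ref{lem:map},
\[
M^+,(w,0)\Vdash\xi\quad\text{iff}\quad M,w\Vdash\xi\cut l
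\]
for every $\xi\in L_\mu$ with degrees at most $k$. Taking $\xi\in L^C$ shows that the two pointed models are bisimilar.

By Theorem~\ref{thm:transfer}, $\phi$ and $\psi$ directly agree on all finite pointed models outside finitely many classes. Let $(M,w)$ be finite and outside these classes. Then so is $(M^+,(w,0))$, and
\[
M,w\Vdash\phi\cut l\iff M^+,(w,0)\Vdash\phi\iff M^+,(w,0)\Vdash\psi\iff M,w\Vdash\psi\iff M,w\Vdash\phi.
\]
So $\neg(\phi\leftrightarrow\phi\cut l)$ is directly rare, and hence rare.
\end{proof}

\subsection{Separating the modalities}

Let $x$ be a world of a finite connected model $M$. The model $M[x,n]$ is obtained by attaching a \emph{tail} of new worlds $t_1,\dots,t_n$. The world $t_1$ joins $[x]_b$ in the layer of $x$. The pairs $\{t_1,t_2\},\{t_3,t_4\},\dots$ are one-layer $a$-cells, and $\{t_2,t_3\},\{t_4,t_5\},\dots$ are one-layer $b$-cells. All remaining cells of new worlds are singletons. We put $V(t_1)=\{p\}$ and $V(t_i)=\emptyset$ for $i>1$.

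\begin{lemma}\label{lem:tail}
If $\theta\in L_\mu$ is directly true somewhere in $M[x,n]$ for infinitely many $n$, then $\theta$ is not rare.
\end{lemma}
\begin{proof}
The distance from $t_i$ to the nearest $p$-world is $i-1$, and this can be expressed with the knowledge modalities. So the connected model $M[x,n]$ realises at least $n$ classes. Hence $\theta$ is not directly rare, and Theorem~\ref{thm:transfer} applies.
\end{proof}

The next three examples adapt those of \cite[Section 5]{ABDJ}. The transfer theorem takes over the role of the fresh atoms.

\begin{proposition}\label{prop:sep}
\begin{enumerate}
\item[(i)] For $l\in\mathbb N$, the formula $B_a^{l+1}p$ is almost equivalent to no formula of $L_\mu^{CDS,l}$.
\item[(ii)] The formula $\Diamond_ap$ is almost equivalent to no formula of $L_\mu^{CD}$.
\item[(iii)] The formula $B_a^{K_bp\vee K_b\neg p}p$ is almost equivalent to no formula of $L_\mu^{D}$.
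\end{enumerate}
\end{proposition}
\begin{proof}
In the models below, cells that are not mentioned are singletons, and atoms other than $p$ are false.

(i) By Proposition~\ref{prop:cut}, it suffices to show $B_a^{l+1}p\not\approx B_a^lp$. Let $M$ be an $a$-cell $x_0<_a\dots<_ax_{l+1}$ with $p$ false exactly at $x_{l+1}$. The two formulas directly differ at $x_0$ in every $M[x_0,n]$. Apply Lemma~\ref{lem:tail}.

(ii) Let $M$ be an $a$-cell $x<_ay<_az$ with $p$ true exactly at $y$. In $M[y,n]$, consider the sets that contain both or neither of $x$ and $z$. They include the extensions of the atoms, and they are preserved by the Boolean operations and arbitrary unions.

They are also preserved by every modality of $L_\mu^{CD}$ in the direct semantics. The modalities of $a$ are constant on the cell. For $c\neq a$ the cells of $x$ and $z$ are singletons, where $K_c\phi$ and $B_c^j\phi$ mean $\phi$, and $B_c^\psi\phi$ means $\psi\to\phi$.

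So each formula of $L_\mu^{CD}$ has the same direct truth value at $x$ and $z$. But $\Diamond_ap$ is directly false at $x$ and directly true at $z$. The two formulas therefore directly differ somewhere in every $M[y,n]$, and Lemma~\ref{lem:tail} applies.

(iii) Let $\psi\in L_\mu^D$ have degrees at most $k$. Let $Q$ be an $a$-cell $x_0<_a\dots<_ax_k<_ay<_az$ in which $\{x_0,\dots,x_k\}$ is a one-layer $b$-cell and $p$ is true exactly at $y$. Let $Q'$ be the same model with $z<_ay$ instead.

In $Q[x_0,n]$ and $Q'[x_0,n]$, the $b$-cell of the $x_i$ contains the $p$-world $t_1$. So within the $a$-cell the condition $K_bp\vee K_b\neg p$ holds exactly at $y$ and $z$. Hence the conditional belief holds at $x_0$ in the first model and fails there in the second. By Lemma~\ref{lem:map} for the identity map, $\psi$ has the same direct truth value at $x_0$ in both.

For each $n$, then, the two formulas directly differ in one of the two models. Apply Lemma~\ref{lem:tail} to $Q$ or to $Q'$.
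\end{proof}

\begin{proposition}\label{prop:basic}
Almost equivalent formulas of the basic language $L^{CDS}$ are equivalent.
\end{proposition}
\begin{proof}
Let $\theta\in L^{CDS}$ be satisfiable, of modal depth $d$. We show that it is not rare. By Corollary~\ref{cor:fmp} and Lemma~\ref{lem:norm}, it is directly true in a finite pointed model. Lemma~\ref{lem:rigid} gives a finite connected $N$ with $N,r\Vdash\theta$ and a world $x$ at distance greater than $d$ from $r$. By locality, $N[x,n],r\Vdash\theta$ for all $n$. Apply Lemma~\ref{lem:tail}.
\end{proof}

\subsection{The hierarchy and its intersections}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $P$ be finite and non-empty, and let $|A|\geq2$. Let $X,Y\in\{D,CD,CDS\}$ and $k,l\in\mathbb N\cup\{\omega\}$. For the basic languages, for $e=*$ and for $e=\mu$, the following hold.
\begin{enumerate}
\item[(i)] $L_e^{X,k}\leqq L_e^{Y,l}$ if and only if $X\subseteq Y$ and $k\leq l$. If this condition fails, some formula of the basic language $L^{X,k}$ is not even almost equivalent to a formula of $L_\mu^{Y,l}$.
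\item[(ii)] If $\phi\in L_e^{X,k}$ and $\psi\in L_e^{Y,l}$ are almost equivalent, then they are almost equivalent to a formula of $L_e^{X\cap Y,\min(k,l)}$. This formula can be obtained from $\phi$ or $\psi$ by lowering degrees. For the basic languages it is equivalent to both on all models.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If the condition holds, the first language is included in the second. If $k>l$, use Proposition~\ref{prop:sep}(i). If $X\not\subseteq Y$, then either $X$ contains $S$ and $Y$ does not, or $X$ contains $C$ and $Y=D$. Use Proposition~\ref{prop:sep}(ii) or (iii), respectively.

(ii) By symmetry assume $X\subseteq Y$. If $l=\omega$, take $\phi$ itself. Otherwise take $\phi\cut l$, which lies in $L_e^{X,\min(k,l)}$, and apply Proposition~\ref{prop:cut}. The last sentence follows from Proposition~\ref{prop:basic}.
\end{proof}

In the next statement a language stands for the properties it can express.

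\begin{corollary}\label{cor:main}
Let $P$ be finite and non-empty, and let $|A|\geq2$.
\begin{enumerate}
\item[(i)] $L^S\cap L^{CD}=L^C$ and $L^S\cap L^D=L^C\cap L^D=L^B$.
\item[(ii)] $L_*^{CS}\cap L_*^{CD}=L_*^C$. Both $L_*^{CS}\cap L_*^D$ and $L_*^C\cap L_*^D$ consist exactly of the Boolean combinations of formulas of $L_*^B$ and characteristic formulas of finite pointed models. They are strictly larger than $L_*^B$.
\item[(iii)] Over finite models, (ii) also holds with $\mu$ in place of $*$.
\item[(iv)] It is decidable whether a given formula of $L_*^{CDS}$ is equivalent to one of $L_*^{CS}$, and whether a given formula of $L_*^{CD}$ is equivalent to one of $L_*^C$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:main}(ii) and Fact~\ref{fact}.

For the rest, suppose $\phi\approx\xi$. Consider the finitely many classes of finite pointed models on which the two differ. Let $\chi^+$ be the disjunction of the characteristic formulas of those where $\phi$ is true, and $\chi^-$ the disjunction for those where it is false. On finite models,
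\begin{equation}\label{eq:patch}
\phi\quad\text{is equivalent to}\quad(\xi\vee\chi^+)\wedge\neg\chi^-.
\end{equation}
If $\phi,\xi\in L_*$, this holds on all models by Corollary~\ref{cor:fmp}. By Lemma~\ref{lem:char}, the $\chi^\pm$ can be written both in $L_*^C$ and in $L_*^D$. Together with Theorem~\ref{thm:main}(ii), this gives the equalities in (ii) and (iii).

For strictness, take $k=0$ in the proof of Proposition~\ref{prop:sep}(iii). The models $Q[x_0,1]$ and $Q'[x_0,1]$, pointed at $x_0$, are not bisimilar. They agree on $L_\mu^B$, where the two semantics coincide. So their characteristic formulas are not expressible in $L_\mu^B$, even over finite models.

For (iv), Proposition~\ref{prop:cut} and (\ref{eq:patch}) show that in both cases the answer is positive iff $\phi\approx\phi\cut0$. This is decidable by Corollary~\ref{cor:fmp}.
\end{proof}

\subsection{Reflection on the vocabulary}

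The remaining choices of atoms and agents are easier, and they complete the classification.

\begin{proposition}\label{prop:other}
Let $A$ be finite and non-empty.
\begin{enumerate}
\item[(i)] If $P$ is countably infinite, Theorem~\ref{thm:main} holds with equivalence on all models in place of almost equivalence.
\item[(ii)] If $P=\emptyset$, or if $P$ is finite and $|A|=1$, then every formula of $L_\mu$ is equivalent to a formula in each of $L^C$, $L^D$ and $L^S$.
\end{enumerate}
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:map} and~\ref{lem:norm} use no assumption on the number of atoms or agents.

(i) A connected model is countable. Using atoms that do not occur in a given formula, we can give its worlds distinct valuations, which makes it normal. With Lemma~\ref{lem:norm}, this shows that equivalence and direct equivalence coincide. The proof of Proposition~\ref{prop:cut} now applies to all models, with no exceptions. The examples of Proposition~\ref{prop:sep} work without tails. In the third, omit the $b$-cell and use $B_a^qp$, with $q$ true exactly at $y$ and $z$.

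(ii) If $P=\emptyset$, all worlds satisfy the same $L^C$-formulas. With one agent, the $L^C$-theory of a world is determined by its valuation and by the valuations in its cell, ordered by their most plausible occurrences; compare \cite{single}. In both cases there are finitely many bisimilarity classes. By Fact~\ref{fact}, each is definable in each of the three logics. By Lemma~\ref{lem:norm}, every formula defines a union of classes.
\end{proof}

Thus the hierarchy of \cite{ABDJ} holds exactly when there are infinitely many atoms, or at least one atom and two agents. Adding fixed points does not move this boundary.

\section{Comparison and applications}\label{sec:comp}

\paragraph*{Expressivity}
Baltag and Smets \cite{BS} and Demey \cite{demey} compare conditional belief with safe belief in the direct semantics. Baltag and Cin\`a \cite{BC} develop bisimulations for conditional modalities in general and use them to prove undefinability results. The closest work is \cite{ABDJ}, from which we take the models, the normalised semantics and Fact~\ref{fact}. The idea of inserting a redundant belief layer also appears there, in the proof that $L^D\not\leqq L^S$.

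Theorem~\ref{thm:main}(i) strengthens the separations of \cite{ABDJ} in three ways. It needs one atom rather than infinitely many, given a second agent. It allows fixed points in the competing logic. And it allows that logic to be wrong on finitely many finite models, up to bisimilarity. Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:main} have no counterpart in \cite{ABDJ}. That paper observes that the three logics agree on characteristic formulas of finite models. Corollary~\ref{cor:main}(ii) provides the converse for conditional belief and degrees.

Our refutation concerns the expectation as it is explained there, in terms of common knowledge and common belief. If arbitrary countable conjunctions are allowed, the three logics do coincide on finite models over a finite vocabulary. There are then only countably many classes, each defined by its theory in any of the three logics.

\paragraph*{Finite vocabularies}
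Simulating atoms by attached structures is a familiar technique; see Halpern \cite{halpern} and Rybakov and Shkatov \cite{RS}. Those reductions translate the formula, whereas an expressivity comparison has to keep it fixed. With common knowledge, moreover, the formula also constrains whatever is attached. Proposition~\ref{prop:gap} handles this by attaching a cover of another model of the same formula. This is also why exceptions occur, since a characteristic formula has no unrelated second model.

\paragraph*{Applications and open questions}
In epistemic planning, the application that motivates \cite{ABDJ}, a domain typically has finitely many atoms. For such domains with at least two agents and one atom, our results show that the choice of belief modality affects which goals can be stated, even when common knowledge and belief are available. Corollary~\ref{cor:main}(iv) decides whether a goal in $L_*$ needs degrees at all.

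Two questions remain. We have proved the intersection results for the $\mu$-calculi over a finite vocabulary only on finite models, and we do not know whether they extend to infinite ones. Also, our decision procedure counts monadic second-order theories, and we have not determined the complexity of the problems it solves.

\end{document}
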